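# Optimal Learning of BosonSampling States at Any Energy

Claude

*Autonomous unpublished manuscript*

A Fock state sent through a Gaussian unitary is believed to be hard to simulate classically, although on $n$ modes it has only $O(n^2)$ parameters. Iosue, Wang, Datta, Ghosh, Oh, Fefferman and Gorshkov [1] call these *BosonSampling states*. They showed how to learn them from second and fourth moments, which settled a question of Aaronson and Grewal [2]. For trace distance $\varepsilon$, their bound is $O(n^8f_{\max}^{10}e^{20s}\varepsilon^{-4}\log n)$ copies, where $f_{\max}$ is the largest occupation number and $s$ the largest squeezing [1, Cor. 3]. This is exponential in the number of bits of $f_{\max}$ and $e^s$. Gaussian states, on the other hand, are now known to take $\Theta(n^2/\varepsilon^2)$ copies at any energy [3, 4]. This raises a question:

*Does a Fock input, however many photons it holds, make a state more costly to learn than a Gaussian state?*

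We show that it does not, and that the optimal rate is reached in polynomial time. Throughout, $|\psi\rangle=\mathcal U|\boldsymbol f\rangle$, where the Gaussian unitary $\mathcal U$ (including squeezing and displacement) and $\boldsymbol f\in\mathbb Z_{\ge0}^n$ are arbitrary and unknown. Let $E$ be 16 plus the mean photon number of $\psi$. The learner is given $n$ and $\varepsilon\in(0,1)$, but no bound on $E$. It *learns* $\psi$ within given resources if, with probability at least $0.9$, it stays within them and outputs a Gaussian unitary $\mathcal V$ and a vector $\boldsymbol g$ with

$$|\langle \boldsymbol f|\mathcal U^\dagger\mathcal V|\boldsymbol g\rangle|^2\ge1-\varepsilon^2 .\tag{1}$$

**Theorem 1 (Single-copy learning).** *Every BosonSampling state can be learned from $O(n^2/\varepsilon^2+n\log\log E)$ copies in time $\mathrm{poly}(n,1/\varepsilon,\log E)$. The copies are measured one at a time, using adaptively chosen Gaussian unitaries, vacuum ancillas, heterodyne detection and photon counting.*

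Our main result removes the remaining dependence of the number of copies on the energy.

**Theorem 2 (Optimal learning at any energy).** *Every BosonSampling state can be learned from $O(n^2/\varepsilon^2)$ copies in time $\mathrm{poly}(n,1/\varepsilon,\log E)$. The implied constant is absolute: it does not depend on the photon numbers, the squeezing or the displacement. At most $O(n)$ copies are measured jointly.*

The number of copies in Theorem 2 is optimal. For $\varepsilon$ below an absolute constant, every learner needs $\Omega(n^2/\varepsilon^2)$ copies already when $\boldsymbol f=0$ [3, Thm. 5.2].

Time counts classical operations, elementary Gaussian gates, and bits read from a quadrature or a photon number. For Theorem 2, some readouts are made coherently into qubit registers, processed reversibly, and undone. All operations are assumed noiseless.

**Technical obstacles and comparison to related work.** Table 1 lists the closest results.

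| | States | Copies | Time |
|---|---|---|---|
| Classical shadows [5] | Gaussian-entanglable, bounded energy | $\mathrm{poly}(n)$ | $\exp(n)$ |
| Fourth moments [1] | BosonSampling | $\tilde O(n^8f_{\max}^{10}e^{20s}/\varepsilon^4)$ | $\mathrm{poly}(n,1/\varepsilon,E)$ |
| Covariant measurements [3, 4] | Gaussian | $\Theta(n^2/\varepsilon^2)$ | information-theoretic |
| Theorem 1 | BosonSampling | $O(n^2/\varepsilon^2+n\log\log E)$ | $\mathrm{poly}(n,1/\varepsilon,\log E)$ |
| Theorem 2 | BosonSampling | $\Theta(n^2/\varepsilon^2)$ | $\mathrm{poly}(n,1/\varepsilon,\log E)$ |

Table 1: Learning to trace distance $\varepsilon$ with constant success probability.

No processing of the heterodyne data used in [1] can give either theorem. The heterodyne distributions of the orthogonal states $|f\rangle$ and $|f+1\rangle$ have Bhattacharyya coefficient $\Gamma(f+\frac32)/\sqrt{f!(f+1)!}=1-\Theta(1/f)$, so telling them apart takes $\Omega(f)$ samples.

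Adaptive unsqueezing, due to Bittel, Mele, Eisert and Mele [6], gives $\log\log E$ rates for Gaussian states [6, 7]. The authors of [1] suggested using it to reduce their dependence on squeezing, and our first stage does so. It does not address the photon numbers. The energy-independent learners of [3, 4, 8] are for Gaussian states and use covariant measurements. Those of [3, 4] rest on the fact that pure Gaussian states form a single orbit, whereas BosonSampling states form infinitely many. Some non-Gaussian measurement is unavoidable in Theorem 2, because Gaussian measurements need $\Omega(\log\log E)$ copies [4, Thm. 1.1].

We borrow several other ideas. Our warm start uses the fourth-moment eigenspace of [1], together with flattening and random contraction from tensor decomposition and independent component analysis [9, 10], and a constant-modulus fit [11]. To reuse copies we combine gentle measurement [12] with randomly shifted rounding, as in consistent phase estimation and replicable learning [13, 14].

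## Techniques and proofs

The algorithm has four stages.

1. Remove the squeezing.
2. Locate the hidden modes roughly from heterodyne data.
3. Refine the bright modes. Each lives on a thin circle in phase space, so in a slightly wrong frame its photon number oscillates with the phases of the modes. We tap off some light to measure the phases, count the remaining photons, and fit the oscillation. An error of $W$ photons becomes $W^{0.9}$.
4. Reduce the error from $\mathrm{poly}(n)$ photons to $\varepsilon$ by averaging.

Only stages 1 and 3 have a number of rounds that grows with $E$. We make these rounds so nearly deterministic that they can all run on the same copies.

**Conventions.** The constants $C,c>0$ and those hidden in $\lesssim$ are absolute. We fix a sufficiently small absolute constant $\eta$. Only $C_\eta$, $\mathrm{poly}(n)$ and the constants in resource counts may depend on it. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\hat{\mathbb E}$ for an empirical mean.

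Let $\boldsymbol r=(x_1,p_1,\dots,x_n,p_n)$, $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $\Omega=J^{\oplus n}$. We identify a pair $(x,p)$ with $(x+ip)/\sqrt2$. Write $\mathcal U^\dagger\boldsymbol r\,\mathcal U=S\boldsymbol r+\mu$. The hidden quadratures $\boldsymbol r_*=S^{-1}(\boldsymbol r-\mu)$ have annihilation operators $b_j$ with $b_j^\dagger b_j\psi=f_j\psi$. Put $\nu_j=f_j+\frac12$ and $D=\bigoplus_j\nu_jI_2$, so that the covariance matrix is $V=SDS^T$.

A *frame* is an affine symplectic map $F$. Moving to it means applying the Gaussian unitary that makes $F\boldsymbol r$ the measured quadratures. The symbols $S,\mu,V$ then refer to that frame.

We describe the algorithm over the reals. On the success events below, all matrices and the inverses we take have norm at most $2^{\mathrm{poly}(n,\log E)}$, so $\mathrm{poly}(n,\log E,\log\frac1\varepsilon)$ bits of precision suffice.

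**Moments, small balls and concentration.** For an affine form $\ell=\gamma+\sum_j(\alpha_jb_j+\beta_jb_j^\dagger)$, set
$$|\ell|^2=|\gamma|^2+\sum_j\nu_j(|\alpha_j|^2+|\beta_j|^2).$$
Vacuum ancillas count as further empty modes.

**Lemma 3.** $\|\ell_1\cdots\ell_k\psi\|\le C_k|\ell_1|\cdots|\ell_k|$.

*Proof.* Expand the squared norm over set partitions into ordered cumulants. First cumulants are the constant terms. Different modes commute and are in a product state, so a cumulant of order at least two is a sum of single-mode cumulants. The $j$th of these is at most a constant times $\prod_l\sqrt{\nu_j}(|\alpha_{lj}|+|\beta_{lj}|)$. Sum over $j$ by Cauchy–Schwarz. ∎

A heterodyne outcome $y$ is distributed as the Wigner function convolved with Gaussian noise of covariance $I/2$. Its covariance is $\Sigma=V+I/2$. Each $u\cdot(y-\mu)$ is an independent sum of a Gaussian and multiples of the position variables of the states $|f_j\rangle$. Since
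$$\langle f|e^{tx}|f\rangle=e^{t^2/4}L_f(-t^2/2)\le e^{t^2(f+1/2)/2},$$
the vector $\Sigma^{-1/2}(y-\mu)$ is sub-Gaussian with an absolute constant. Hence $O((n+\log\frac1\delta)/\alpha^2)$ samples estimate $\mu$ and $\Sigma$ to error $\alpha$ relative to $\Sigma$, with probability $1-\delta$ [15].

Suppose the total Gaussian noise, including any we add, has covariance at least $SS^T/2$. Then the outcome can be generated by heterodyning the hidden modes:
$$y\overset d=\mu+SD^{1/2}\xi+\text{an independent centered Gaussian}.\tag2$$
Here the $\xi_j\in\mathbb C$ are independent and rotation invariant, and $\nu_j|\xi_j|^2\sim\mathrm{Gamma}(f_j+1)$. In particular they are uniformly sub-Gaussian and $\Pr(|\xi_j|\le t)\lesssim t^2$.

**Lemma 4.**

*(a) Let $q$ be a polynomial of degree at most two in $\xi,\bar\xi$. If a top-degree monomial other than $1$ and the $|\xi_j|^2$ has a coefficient of modulus $\alpha>0$, then $\Pr(|q|\le t\alpha)\lesssim t^c$.*

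*(b) For a heterodyne outcome in any frame, $u\neq0$ and $a\in\mathbb R$, we have $\Pr(|u\cdot y-a|\le t\sqrt{u^T\Sigma u})\le\mathrm{poly}(n)\,t^c$.*

*(c) Suppose a $d\times d$ matrix has independent rows with $\Pr(|\mathrm{row}\cdot u|\le t)\le p$ for all unit $u$. Then its least singular value is at least $t/\sqrt d$, except with probability $dp$.*

*Proof.* (a) A trigonometric polynomial of degree at most two with a coefficient of modulus $\alpha$ is at most $t\alpha$ in modulus on a set of measure $O(t^{1/4})$, as one sees by factoring it. For a monomial in one variable $\xi_j$, apply this to $\arg\xi_j$ and use the bound on $\Pr(|\xi_j|\le t)$. For a monomial in $\xi_j$ and $\xi_l$, first apply it in $\arg\xi_l$ to the coefficient of $e^{\pm i\arg\xi_j}$, and then in $\arg\xi_j$.

(b) One of the $n+1$ independent summands carries a $1/(n+1)$ fraction of the variance. It therefore suffices to bound the probability that the position of $|f\rangle$ lies in an interval of length $t\sqrt\nu$, where $\nu=f+\frac12$. The wavefunction obeys $\|\psi_f\|_\infty^2\le\|\psi_f\|_2\|\psi_f'\|_2=\sqrt\nu$, which gives the bound $t\nu$. Adding an independent $N(0,\frac12)$ variable yields $\sqrt{2\nu}\,\mathrm{Re}\,\xi$, so (a) gives the bound $C(t+\nu^{-1/2})^c$. Use the first if $\nu\le t^{-1/2}$ and the second otherwise.

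(c) The squared Frobenius norm of the inverse is the sum of the inverse squared distances from each row to the span of the others. Each distance exceeds $t$ except with probability $p$. ∎

**Lemma 5.** *Let $x=B\zeta+\beta\in\mathbb R^{2n}$, where $\|B\|,|\beta|\lesssim1$ and $\zeta$ consists of independent, centered, uniformly sub-Gaussian blocks of size at most two. For $q=x^THx+h\cdot x+h_0$ with $H$ symmetric, put $[q]=\|H\|_F+|h|+|\mathbb Eq|$. Fix $C_0$ and take $N=C_\eta n^2$ samples, with $C_\eta$ large enough.*

*(a) $\|q\|_{L^p}\lesssim p[q]$ for $p\ge1$.*

*(b) With probability $0.999$, $|\hat{\mathbb E}q^2-\mathbb Eq^2|\le\eta[q]^2$ for all $q$.*

*(c) For fixed $q$, $\|(\hat{\mathbb E}-\mathbb E)\,q(x)(xx^T-I)\|\le\eta[q]\sqrt{\log(2n)/n}$, except with probability $(2n)^{-C_0}$.*

*Proof.* Part (a) is the Hanson–Wright inequality [15], whose decoupling proof applies to independent blocks of bounded size.

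For (b) we use the following result [16, Thm. 1]. Let $X_1,\dots,X_N\in\mathbb R^d$, $N\ge d$, be independent with uniformly sub-exponential marginals, and let $\max_k|X_k|\lesssim(Nd)^{1/4}$ except with probability $e^{-\sqrt d}$. Then their empirical second-moment matrix is within $O(\sqrt{d/N})$ of its mean in operator norm, except with probability $2e^{-c\sqrt d}$. Apply this to $(1,\,x-\mathbb Ex,\,xx^T-\mathbb Exx^T)$, for which $d\asymp n^2$. The hypotheses follow from (a) and from $\Pr(|x|^2>C(n+t))\le e^{-t}$. For bounded $n$, use Chebyshev's inequality instead.

For (c), the matrix variance of a summand is $O(n[q]^2)$ by (a). Truncate at $|q|\le C[q]\log N$ and $|x|^2\le Cn\log N$. The matrix Bernstein inequality [15] bounds the deviation by $C[q](\sqrt{n\log(2n)/N}+n\log^3N/N)$, where $C$ depends on $C_0$. ∎

**Reusing copies.** A *round* measures $N$ copies and computes a discrete output. It is specified by the earlier outputs and a fresh random seed. Suppose it has a *canonical output*, determined by $\psi$, the seed and the earlier outputs. Call the round *$p$-stable* if, whenever the earlier outputs are canonical, a run on fresh copies returns the canonical output with probability at least $1-p$, averaged over the seed.

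**Lemma 6.** *Rounds that are $p_1,p_2,\dots,p_k$-stable can be run on the same $N$ copies with polynomial overhead. All outputs are canonical except with probability $2\sum_t\sqrt{p_t}$.*

*Proof.* Implement each round unitarily with its own ancillas, measure only its output register, and undo the unitary. Fix the seeds, and let $\Phi$ be the initial state of the copies and all ancillas. Along the canonical history, round $t$ applies a projector $\Pi_t$, and $\|(1-\Pi_t)\Phi\|^2$ is its failure probability on fresh copies. Telescoping gives $\|\Phi-\Pi_k\cdots\Pi_1\Phi\|\le\sum_t\|(1-\Pi_t)\Phi\|$. Average over the seeds and use Jensen's inequality. ∎

**Removing the squeezing.** This is stage 1.

**Proposition 7.** *With probability $0.99$, $O(n\log 2n)$ copies suffice to find a frame in which $V\succeq I/32$. With single-copy measurements, $O(n\log2n+n\log\log E)$ copies suffice.*

*Proof.* For $B\succ0$, put $B^*=\Omega B^{-1}\Omega^T$ and $\Gamma(B)=B\,\#\,B^*$. Here $\#$ is the matrix geometric mean, which is monotone and commutes with congruences. If $B=\tilde S\tilde D\tilde S^T$ is a Williamson decomposition, then $B^*=\tilde S\tilde D^{-1}\tilde S^T$ and $\Gamma(B)=\tilde S\tilde S^T$. In particular $V^*\preceq4V$.

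Suppose $V\succeq I/\kappa$ with $\kappa\ge2$, so that $V\preceq\Sigma\preceq\kappa V$. If $\Sigma/K\preceq\tilde\Sigma\preceq K\Sigma$, then
$$\Gamma(\tilde\Sigma)\preceq(K\kappa V)\,\#\,(4KV)=2K\sqrt\kappa\,V.\tag3$$
So moving to the Williamson frame of $\tilde\Sigma$ replaces $\kappa$ by $2K\sqrt\kappa$.

Since $\|V^{-1}\|\le4\|V\|$, an initial batch of $O(n)$ samples gives a valid $\kappa\lesssim E$. Once $\log\kappa\le Cn^4$, we finish with $O(\log2n)$ steps, each with $K=2$ and $O(n)$ fresh samples. It remains to give, for $l=\log\kappa\ge Cn^4$, an $O(n^2/\sqrt l)$-stable round on $4n$ copies whose canonical output replaces $l$ by $3l/4$. Lemma 6 then applies with a geometric series. Alternatively, the $O(\log\log E)$ rounds can use fresh copies.

Let $d=2n$ and $K=e^{\sqrt l}$. Form $d$ differences $(y-y')/\sqrt2$, and let $\hat\Sigma$ be the sum of their outer products. By Lemma 4(b,c) and Markov's inequality, $\hat\Sigma$ is within a factor $K$ of $\Sigma$, except with probability $\mathrm{poly}(n)K^{-c}$. Write $\Sigma=L\Lambda L^T$ and $\hat\Sigma=\hat L\hat\Lambda\hat L^T$, with $L,\hat L$ unit lower triangular and $\Lambda,\hat\Lambda$ diagonal. The triangular matrix $\Lambda^{-1/2}L^{-1}\hat L\hat\Lambda^{1/2}$ and its inverse have norm at most $\sqrt K$. Therefore
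$$|\log(\hat\Lambda_j/\Lambda_j)|\le\sqrt l,\qquad\|\Lambda^{-1/2}L^{-1}\hat L\Lambda^{1/2}\|\le K.$$

Round each $\log\hat\Lambda_j$ to a randomly shifted grid of mesh $h=cl/d$. Except with probability $O(d\sqrt l/h)$, the result $\tilde\Lambda$ equals the rounding of $\Lambda$. Put $\Theta=\mathrm{diag}(e^{2hj}\tilde\Lambda_j^{1/2})$. Then $\Theta^{-1}\hat L\Theta=\Theta^{-1}L\Theta(I+B)$, where $B$ is strictly lower triangular with entries at most $Ke^{-h}$ in modulus.

Next we round $\hat L$. By row reduction, every unit lower triangular matrix factors uniquely as $ZU$, where both factors are unit lower triangular, $Z$ is integral, and the entries of $U$ below the diagonal lie in $[0,1)$. Draw a seed $\Xi$ uniformly from the set of such $U$, and write $\Xi\Theta^{-1}L\Theta=ZU$. Then $U$ is uniform too, because right translation preserves Haar measure on the quotient by the integer subgroup.

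Except with probability $O(d^3Ke^{-h})$, the entries of $U(I+B)$ below the diagonal also lie in $[0,1)$. In that case, factoring $\Xi\Theta^{-1}\hat L\Theta$ returns the same $Z$. The round outputs $(\tilde\Lambda,Z)$, and its three failure probabilities sum to $O(n^2/\sqrt l)$.

From the canonical output we compute $\tilde L=\Theta\Xi^{-1}Z\Theta^{-1}=L\Theta U^{-1}\Theta^{-1}$. Since $\|U^{\pm1}\|\le d2^d$, the matrix $\tilde\Sigma=\tilde L\tilde\Lambda\tilde L^T$ is within a factor $e^{Chd}$ of $\Sigma$. If the constant in $h$ is small, (3) replaces $\kappa$ by at most $\kappa^{3/4}$. ∎

**Estimates and frames.** The remaining stages estimate the affine map $T_*=D^{-1/2}S^{-1}(\,\cdot-\mu)$. We write affine maps as matrices with an extra coordinate, indexed $0$, and extend $D$ by $\nu_0=1$. An estimate $T$ has error $\Delta=TT_*^{-1}-I$. Let $\Delta_i$ be the pair of rows belonging to mode $i$; we call it row $i$.

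The state does not determine the phases of the occupied hidden modes, or a unitary mixing of the empty ones. Call each occupied mode a *block*, and let the empty modes form one more block. The Frobenius error of the rows in a block depends only on the choice made within that block. We always take the choice that minimizes all these errors.

A weight $w_i=\omega(\nu_i)>0$ is *admissible* if $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Put
$$\|\Delta\|_w^2=\sum_iw_i^2\|\Delta_i\|_F^2,\qquad\mathrm{err}_w(T)=\|\Delta\|_w,$$
and write $\mathrm{err}_1$ when $w=1$. The next lemma turns separately estimated rows into a frame, losing only a constant factor however much the $\nu_i$ differ.

**Lemma 8.** *If $\mathrm{err}_1(T)\lesssim\eta$, one can compute from $T$ a frame $F$ and numbers $\hat\nu_i$ with the following properties. We have $F\boldsymbol r=e^X\boldsymbol r_*$ for an affine symplectic generator $X$. With $Y=D^{-1/2}XD^{1/2}$ and $\rho_i=\|Y_i\|_F+|\log(\hat\nu_i/\nu_i)|$,*
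$$\Big(\sum_iw_i^2\rho_i^2\Big)^{1/2}\lesssim\mathrm{err}_w(T)\quad\text{for every admissible }w.\tag4$$

*Proof.* Suppose first that the modes are *nearly sorted*, meaning $\nu_i\le2\nu_j$ for $1\le i<j$. The matrices $Y$ that come from generators are those with $Y_{ji}=(\nu_i/\nu_j)JY_{ij}^TJ$ for $i,j\geq 1$, with arbitrary translation column.

So any matrix $Z$ whose row $0$ vanishes splits uniquely as $Z'+Y$, where $Z'$ is block lower triangular with scalar diagonal blocks and no translation. Here $Y$ takes the upper blocks, the traceless parts of the diagonal blocks and the translation of $Z$. Admissibility gives $w_j\nu_i/\nu_j\le2w_i$ for $i<j$. Hence $\|Y\|_w+\|Z'\|_w\lesssim\|Z\|_w$.

Let $\mathrm{rem}(Z)=e^{Z'}e^Y-I-Z$. The map $Z\mapsto\Delta-\mathrm{rem}(Z)$ is a contraction on the Frobenius ball of radius $2\|\Delta\|_F$, and its fixed point satisfies $e^{Z'}e^Y=I+\Delta$. Since $\|AB\|_w\le\|A\|_w\|B\|_F$, we have $\|\mathrm{rem}(Z)\|_w\lesssim\eta\|Z\|_w$. Thus $\|Z\|_w\le2\|\Delta\|_w$.

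Write $e^{Z'}D^{-1/2}=L\hat D^{-1/2}$, where $L=I+O(\eta)$ is unit block lower triangular and $\hat D=\bigoplus\hat\nu_iI_2$. Then $T=L\hat D^{-1/2}F$ with $F=e^XD^{1/2}T_*$, and (4) holds. The linear part of $T$ satisfies $T_{\rm lin}\Omega T_{\rm lin}^T=L\hat D^{-1}\Omega L^T$. So block Gaussian elimination of this matrix computes $L$, $\hat D$ and $F$.

To find a nearly sorted order, always take the largest remaining pivot. Suppose the pivots chosen so far begin some nearly sorted order, and let $\nu_{\min}$ be the least remaining $\nu_j$. The factorization for that order shows that the $j$th diagonal block of the Schur complement is $(1/\nu_j+O(\eta)/\nu_{\min})J$. The largest one therefore has $\nu_j\le2\nu_{\min}$, and the induction continues. ∎

**A heterodyne warm start.** This is stage 2.

**Proposition 9.** *If $V\succeq I/32$, then with probability $0.98$, $O(n^2)$ heterodyne samples give an estimate $T^0$ such that, for some labeling of the hidden modes, $\mathrm{err}_1(T^0)\le\eta$ and $\|\Delta_i\|_F\le Cn\,\nu_i^{-1/2}$ for all $i$.*

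*Proof.* It suffices to reach error $O(\eta)$ and then rescale $\eta$. Every batch below has $N=C_\eta n^2$ fresh samples.

*Whitening.* Estimate $\mu$ and $V$ to relative error $\eta/\sqrt n$. Move to the frame in which the estimates are $0$ and a Williamson diagonal $\tilde D$. Monotonicity of $\#$ gives $SS^T=\Gamma(V)=I+O(\eta)$. The matrix $A=\tilde D^{-1/2}SD^{1/2}$ is within $O(\eta/\sqrt n)$, in operator norm, of an orthogonal matrix $O$.

It is also close to a unitary. We have $AD^{-1}\Omega=\tilde D^{-1}\Omega(A+B)$, where $B=A^{-T}-A$ and $\|B\|_F\lesssim\eta$. The parts that anticommute with $\Omega$ therefore obey
$$(\nu_j^{-1}+\tilde\nu_i^{-1})A^-_{ij}=-\tilde\nu_i^{-1}B^-_{ij}.$$
Hence $\|A^-\|_F\lesssim\eta$, and the polar factor $Q\in U(n)$ of $A-A^-$ satisfies $\|A-Q\|_F\lesssim\eta$.

*Fourth moments.* Add classical noise to bring the noise covariance up to $2\tilde D$, so that (2) and Lemma 5 apply. Let $x=(6\tilde D)^{-1/2}(y-y')$. Its covariance is $\Sigma_x=(AA^T+2I)/3$. The position of $|f\rangle$ has fourth cumulant $-\frac32f(f+1)$. So $u\cdot x$ has fourth cumulant $-\sum_jk_j|A_j^Tu|^4$, where $A_j$ is the $j$th pair of columns of $A$ and
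$$k_j=\frac{f_j(f_j+1)}{12\nu_j^2}\in\{0\}\cup[\tfrac2{27},\tfrac1{12}].$$
For symmetric $H$, define $\mathcal K(H)=2H-\mathbb E(x^THx-\operatorname{tr}H)(xx^T-I)$, with empirical version $\hat{\mathcal K}$. Writing $H_j=A_j^THA_j$,
$$\mathcal K(H)=\sum_j\tfrac{k_j}3A_j\big((\operatorname{tr}H_j)I+2H_j\big)A_j^T+2H-2\Sigma_xH\Sigma_x-\operatorname{tr}\big(H(\Sigma_x-I)\big)(\Sigma_x-I).$$
Let $\Pi_j=O_jO_j^T$ and $\mathcal K_0(H)=\sum_j\frac{k_j}3\big(\operatorname{tr}(\Pi_jH)\Pi_j+2\Pi_jH\Pi_j\big)$. For $\|H\|_F=1$, the matrix $(\mathcal K-\mathcal K_0)(H)$ has Frobenius norm $O(\eta)$ and operator norm $O(\eta/\sqrt n)$.

The map $\mathcal K_0$ has rank at most $3n$, and its nonzero eigenvalues are at least $4/81$. Let $\hat P$ be the spectral projector of $\hat{\mathcal K}$ above $1/50$. By Lemma 5(b), it is within $O(\eta)$ of the projector onto the range of $\mathcal K_0$.

*Finding the planes.* Take two new batches and repeat the following trial $\mathrm{poly}(n)$ times. Draw a standard Gaussian symmetric matrix $G$. Using the first batch, let $u$ be the top unit eigenvector of $\hat{\mathcal K}(\hat PG)$. Using the second, accept $u$ if the second eigenvalue of $\hat{\mathcal K}(uu^T)$ is at least $1/50$ and all later ones are at most $1/1000$. Lemma 5(c) holds in all trials by a union bound. In particular, $\hat{\mathcal K}(uu^T)=\mathcal K_0(uu^T)+O(\eta)$.

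The eigenvalues of $\mathcal K_0(uu^T)$ on the plane $\Pi_j$ are $k_j|\Pi_ju|^2$ and one third of that. If the two largest came from different planes, the third would be at least a third of the second, and $u$ would be rejected. So for an accepted $u$, the top two-dimensional eigenspace of $\mathcal K_0(uu^T)$ is exactly one occupied plane, with a constant gap. Its empirical version is $O(\eta)$-close, which lets us cluster the accepted vectors by plane.

Every occupied plane is found. Fix a unit vector $v$ in it and write $G=\gamma vv^T+G'$, with $\gamma\sim N(0,1)$ independent of $G'$. With probability at least $\frac12$, $\|\hat PG'\|_F\lesssim\sqrt n$ and $\|\mathcal K_0(\hat PG')\|\lesssim\sqrt{\log2n}$. The second bound holds because this matrix is block diagonal over the planes, with Gaussian entries of bounded variance.

Independently, $\gamma\ge C_1\sqrt{\log2n}$ with probability $1/\mathrm{poly}(n)$. Then $\hat{\mathcal K}(\hat PG)/\gamma=\mathcal K_0(vv^T)+O(\eta+1/C_1)$ in operator norm. For a large constant $C_1$, the vector $u$ is close to $\pm v$ and is accepted.

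Keep one $u_j$ per occupied plane. On another batch, let $\hat\Pi_j$ project onto the top two eigenvectors of $\hat{\mathcal K}(u_ju_j^T)$. Lemma 5(c) and the Davis–Kahan theorem give
$$\|\hat\Pi_j-\Pi_j\|_F\lesssim\|(\hat{\mathcal K}-\mathcal K_0)(u_ju_j^T)\Pi_j\|_F.$$
The right side has mean square $O(\eta^2/n+n/N)$. So with probability $0.999$, $\sum_j\|\hat\Pi_j-Q_jQ_j^T\|_F^2\lesssim\eta^2$.

Take the top eigenvector of the complex-linear part of each $\hat\Pi_j$. Orthonormalize these vectors by a polar decomposition, and complete them to a unitary $\hat Q$. Up to the freedom within blocks, $\|\hat Q-Q\|_F\lesssim\eta$. Viewing $\hat Q$ as a real matrix, $T=\hat Q^T\tilde D^{-1/2}$ has $\mathrm{err}_1(T)\lesssim\eta$.

*Bright rows.* Obtain $\hat\nu$ from Lemma 8. Rows with $\hat\nu_i<n^2/\eta^2$ already satisfy the claim. For the others, take a new batch with total noise covariance $I$, and write $u=T_*y$ and $v=Ty$ as complex vectors.

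Fix such an $i$. Consider affine forms $\ell$ in $v,\bar v$ whose coefficient of $v_i$ is real, with Euclidean coefficient norm $\|\ell\|$. Up to a fixed phase, $u_i=v_i+\ell_*(v)$ for such a form with $\|\ell_*\|\lesssim\eta$. Starting from $\ell_0=0$, solve the linear least-squares problems
$$\ell_{t+1}=\arg\min_\ell\ \hat{\mathbb E}\big(|v_i|^2+2\,\mathrm{Re}(\bar v_i\ell(v))+|\ell_t(v)|^2-1\big)^2.$$
These are well conditioned. In $L^2$ we have $\mathrm{Re}(\bar v_i\ell(v))=\mathrm{Re}(\bar\xi_i\ell(u))+O(\eta\|\ell\|)$. The main term has conditional mean $\mathrm{Re}(\bar\xi_i\ell(\xi))$ given $\xi$, whose norm is at least $c\|\ell\|$ by orthogonality of Fourier modes. Lemma 5(b) transfers this bound to the sample.

By (2), $\mathbb E(|u_i|^2-1)^2\lesssim1/\nu_i$. So with probability $0.999$, the empirical mean is $O(n/\nu_i)$ for all $i$. The function $2\,\mathrm{Re}(\bar v_i(\ell_{t+1}-\ell_*))$ is an empirical orthogonal projection of $1-|u_i|^2+|\ell_*|^2-|\ell_t|^2$. Lemma 5(a,b) therefore gives
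$$\|\ell_{t+1}-\ell_*\|\lesssim(\|\ell_t\|+\|\ell_*\|)\|\ell_t-\ell_*\|+\sqrt{n/\nu_i}.$$
After $O(\log E)$ iterations on the same data, the row $v_i+\ell_t(v)$ has error $O(\sqrt{n/\nu_i})$, which is $O(\eta/\sqrt n)$. Using these rows gives $T^0$. ∎

**Measuring number and phase together.** Let $\mathrm{err}_1(T)\le4\eta$, and move to the frame of Lemma 8. Let $a_j$ be its annihilation operators and put $\hat f_j=\hat\nu_j-\frac12$. Row $i$ of $e^{\pm Y}-I$ has norm $O(\rho_i)$, and $\sum_i\rho_i^2\lesssim\eta^2$. So substituting $b$ for $a$ changes any affine form $\ell$ by $O(\eta|\ell|)$.

The $(i,j)$ block of $e^{-X}-I$ has the same norm as the $(j,i)$ block of $e^X-I$, by symplecticity. Hence
$$\sum_{j\ge1}\|(e^{-X}-I)_{ij}\|_F^2=\sum_{j\ge1}\|(e^{-Y}-I)_{ij}\|_F\,\|(e^{Y}-I)_{ji}\|_F\lesssim\rho_i.\tag5$$
Summing the equality over $i$ and using Cauchy–Schwarz shows that $\|S-I\|_F\lesssim\eta$ in this frame.

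For each block $\mathcal B$, write $b_{\mathcal B}=\theta(a_{\mathcal B}+\lambda_{\mathcal B})$. Here $\theta=I+O(\eta)$ is a complex matrix, and each $\lambda_i$ is an affine form in $a,a^\dagger$ containing no $a_j$ with $j\in\mathcal B$. Then
$$(a_i+\lambda_i)^\dagger(a_i+\lambda_i)\psi=\phi_i\psi,\qquad|\lambda_i|\lesssim\sqrt{\nu_i}\rho_i,\qquad|\hat f_i-\phi_i|\lesssim\nu_i\rho_i,\tag6$$
where $\phi_i=f_i/|\theta|^2$ for an occupied mode and $\phi_i=0$ for an empty one.

Consider the following monomials $M$ and weights $h_M(\nu)$. In the last column, $j$ lies outside the block of $i$.

| $M$ | $1$ | $a_i^\dagger$ | $a_i^{\dagger2}$ | $a_i^\dagger a_j^\dagger\ (j\ne i)$ | $a_i^\dagger a_j$ |
|---|---|---|---|---|---|
| $h_M(\nu)$ | $1$ | $\nu_i$ | $\nu_i^2+\frac34$ | $\nu_i\nu_j+\frac14$ | $\nu_i\nu_j-\frac14$ |

The last weight is comparable to $\nu_i\nu_j$, since the two modes are not both empty. For a coefficient vector $\chi=(\chi_M)$ with $\chi_1$ real, define $\lambda[\chi]$ by $a_i^\dagger\lambda[\chi]=\sum_{M\ne1}\chi_MM$, and put
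$$|\chi|^2=\sum_Mh_M(\hat\nu)|\chi_M|^2,\qquad R[\chi]=\chi_1+a_i^\dagger\lambda[\chi]+\lambda[\chi]^\dagger a_i.$$
The *true vector* $\chi^{(i)}$ has $\chi_1=\hat f_i-\phi_i$ and $\lambda[\chi]=\lambda_i$. It satisfies $|\chi^{(i)}|\lesssim\nu_i\rho_i$. Write $R_i=R[\chi^{(i)}]$. An estimate $\chi$ of the true vector gives a new row
$$T_i[\chi]=\hat\nu_i^{-1/2}\Big(\big(1+\tfrac{\chi_1}{2\hat\nu_i}\big)a_i+\lambda[\chi]\Big).$$

**Lemma 10.** *The rows $T_i[\hat\chi^{(i)}]$, $i\in\mathcal B$, have Frobenius error at most a constant times*
$$\sum_{i\in\mathcal B}\rho_i^2+\Big(\sum_{i\in\mathcal B}|\hat\chi^{(i)}-\chi^{(i)}|^2/\nu_i^2\Big)^{1/2}.$$

*Proof.* The map $\chi\mapsto T_i[\chi]$ is $O(1/\nu_i)$-Lipschitz, so it suffices to treat the true vectors. Since $\hat\nu_i-\chi^{(i)}_1=\phi_i+\frac12$,
$$T_i[\chi^{(i)}]=(a_i+\lambda_i)/\sqrt{\phi_i+\tfrac12}+O(\rho_i^2).$$
The commutation relations give $(\theta^{-1}\theta^{-\dagger}-I)_{ij}=[\lambda_i,\lambda_j^\dagger]=O(|\lambda_i||\lambda_j|)$. For an occupied mode this yields $\phi_i+\frac12=\nu_i|\theta|^{-2}(1+O(\rho_i^2))$, so the row is a phase times $b_i/\sqrt{\nu_i}$, up to $O(\rho_i^2)$. For the empty block, it shows that $\theta^{-1}$ is within $O(\sum_{i\in\mathcal B}\rho_i^2)$ of a unitary in Frobenius norm. ∎

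The *tapped measurement at scale $W\ge1$* mixes each $a_j$ with a vacuum mode $v_j$ at reflectivity $\tau_j=\min(\frac12,W/\hat\nu_j)$. It counts the transmitted photons and heterodynes the reflected beam, using a second vacuum mode $v_j'$. With $t_j^2=\tau_j/(1-\tau_j)$, the rescaled outcomes are the commuting normal operators
$$m_j=(a_j+t_jv_j)^\dagger(a_j+t_jv_j),\qquad z_j=a_j+d_j,\quad\text{where }d_j=\frac{v_j'^\dagger-\sqrt{1-\tau_j}\,v_j}{\sqrt{\tau_j}}.$$
The vector $z$ has Gaussian noise of variance $|d_j|^2=1/\tau_j-\frac12$ per quadrature. This lies between $\frac32$ and $C(1+\nu_j/W)$, so (2) applies to $z$, and $|z_j|\lesssim\sqrt{\nu_j}$.

Let $\Psi$ be $\psi$ together with the ancillas. Any polynomial $p$ in the outcomes has $\mathbb E|p|^2=\|p\Psi\|^2$. Equation (6) and $v_i\Psi=0$ give the identity behind the last two stages:
$$(m_i-\hat f_i)\Psi=(t_iv_i^\dagger a_i-R_i-\lambda_i^\dagger\lambda_i)\Psi.\tag7$$

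**Removing the photon numbers.** This is stage 3. Say that $T$ is *$W$-good* if
$$\mathrm{err}_1(T)\le2\eta\qquad\text{and}\qquad\|\Delta_i\|_F\le Cn\min(\nu_i^{-1/2},W/\nu_i)\ \text{ for all }i,$$
where $C\ge1$ is the constant of Proposition 9.

**Proposition 11.** *Given $T^0$, with probability $0.99$, $4n+1$ copies suffice to find a $W_0$-good estimate, where $W_0=\mathrm{poly}(n)$. With single-copy measurements, $O(n\log\log E)$ copies suffice.*

*Proof.* The estimate $T^0$ is $W$-good for the known value $W=\max_i\sqrt{2\hat\nu_i}$. For $W>W_0$, we give a $\mathrm{poly}(n)W^{-c}$-stable round whose canonical output turns a $W$-good estimate into a $W'$-good one, where $W'=W^{0.9}$. There are $O(\log\log E)$ rounds. The sum in Lemma 6 is at most $\mathrm{poly}(n)W_0^{-c/2}$, which is small for a suitable $W_0$.

The round applies the tapped measurement at scale $W$ to $4n+1$ copies. For each $i$ with $\hat\nu_i\ge W'^2/2$, it solves the linear equations
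$$m_i-\hat f_i=-R[\chi](z),$$
one for each copy, for the $4n+1$ real coordinates of $\chi$. Here $R[\chi](z)$ is $R[\chi]$ with $z$ in place of $a$.

*The residual is small.* Apply (4) with $w_i=\max(\sqrt{\nu_i},\nu_i/W)$. This gives $|\lambda_i|\le\mathrm{poly}(n)$ and $\nu_i\rho_i\le\mathrm{poly}(n)W$. Let $\alpha_{ij},\beta_{ij}$ be the coefficients of $a_j,a_j^\dagger$ in $\lambda_i$. By (5) and (6),
$$|\lambda_i(z)-\lambda_i|^2\lesssim\sum_j(|\alpha_{ij}|^2+|\beta_{ij}|^2)(1+\nu_j/W)\lesssim\rho_i+\nu_i\rho_i^2/W.$$
By (7) and Lemma 3, the root mean square of $m_i-\hat f_i+R_i(z)$ is at most a constant times
$$t_i\sqrt{\nu_i}+|\lambda_i|^2+|d_i||\lambda_i|+\sqrt{\nu_i}\,|\lambda_i(z)-\lambda_i|\le\mathrm{poly}(n)\sqrt W.$$

*The system is rarely ill conditioned.* We claim that for $|\chi|=1$,
$$\Pr(|R[\chi](z)|\le t)\le\mathrm{poly}(n)\,t^c.\tag8$$
In the variables $\hat z_j=z_j/\sqrt{\hat\nu_j}$, this polynomial has coefficient norm $\Theta(1)$ and contains no $|\hat z_j|^2$. Call its homogeneous parts $p_2,p_1,p_0$. By (2), $\hat z$ equals $B\xi$ with $\|B-I\|\lesssim\eta$, plus an independent Gaussian of bounded mean and covariance. Conditional on that Gaussian, passing from $\hat z$ to $\xi$ changes the top-degree part of a polynomial by a relative $O(\eta)$ in coefficient norm.

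If $\|p_2\|\ge t^{1/2}$, Lemma 4(a) gives (8). Otherwise $|p_2(\hat z)|\le t^{1/4}$, except with probability $\mathrm{poly}(n)t^{1/4}$, and it remains to bound $\Pr(|p_1+p_0|\le2t^{1/4})$. If $\|p_1\|\ge t^{1/8}$, use Lemma 4(a) again. If not, then $|p_0|\ge c$ for small $t$, and Markov's inequality applies to $p_1$. This proves (8).

*Rounding.* Use coordinates orthonormal for $|\chi|$. Except with probability $\mathrm{poly}(n)W^{-c}$, all residual vectors have norm at most $W^{0.6}$ and, by Lemma 4(c), all least singular values are at least $W^{-0.1}$. Each solution is then within $W^{0.7}$ of $\chi^{(i)}$.

Output the solutions rounded to a randomly shifted grid of mesh $W^{0.8}$. Except with further probability $\mathrm{poly}(n)W^{-0.1}$, they equal the roundings of the true vectors. These roundings are the canonical output.

By Lemma 10, each resulting row has error at most $\mathrm{poly}(n)W^{0.8}/\nu_i\le W'/(2\nu_i)$. These rows have $\nu_i\ge W'^2/4$, so the error is also at most $\nu_i^{-1/2}$ and at most $\eta/\sqrt n$. Take all other rows from $T^0$. They have $\nu_i\le W'^2$, hence $\nu_i^{-1/2}\le W'/\nu_i$. The new estimate is $W'$-good. ∎

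**Reaching the optimal rate.** Stage 4 uses fresh copies and the tapped measurement at scale $1$.

**Lemma 12.** *Let $\mathrm{err}_1(T)\le4\eta$, let $w$ be admissible with $\omega$ known, and let $\mathcal I$ be a union of blocks. For $\delta\le\frac12$, $O(N\log\frac1\delta)$ copies give, with probability $1-\delta$, new rows for $\mathcal I$ whose $w$-weighted error is at most a constant times*
$$\Big(\eta+\sqrt{n/N}\Big)\mathrm{err}_w(T)+\sqrt{n/N}\,\Big(\sum_{i\in\mathcal I}w_i^2/\nu_i^2\Big)^{1/2}.$$

*Proof.* Let $k$ be the power of $a_i^\dagger$ in $M$. From $N$ copies, compute
$$\hat\chi_M=-h_M(\hat\nu)^{-1}\,\hat{\mathbb E}\big[(m_i-\hat f_i+\tfrac k2)\overline{M(z)}\big].$$

*Bias.* Put $(A,B)=\frac12\langle\psi|A^\dagger B+BA^\dagger|\psi\rangle$. The expectation of $m_i\overline{M(z)}$ over the ancillas is $a_i^\dagger a_iM^\dagger$. Also, $(a_i^\dagger a_i+\frac k2)M^\dagger$ is half the anticommutator of $a_i^\dagger a_i$ and $M^\dagger$. So by (6),
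$$h_M(\hat\nu)\,\mathbb E\hat\chi_M=-(M,a_i^\dagger a_i-\hat f_i)=(M,R_i+\lambda_i^\dagger\lambda_i).$$
With $b$ in place of $a$, the nonconstant monomials and their adjoints shift $\boldsymbol f$ by distinct nonzero vectors. They are then orthogonal to each other and to $1$, with $(M,M)=h_M(\nu)$. So $(M,R_i)$ would equal $h_M(\nu)\chi^{(i)}_M$.

To bound the difference, test against $\Phi=\sum_M\chi'_MM$ with $|\chi'|=1$. This has the form $\chi_1'+a_i^\dagger\ell$ with $|\ell|\lesssim\nu_i^{-1/2}$. By Lemma 3, substituting $b$ for $a$ changes $(\Phi,R_i)$ by $O(\eta\nu_i\rho_i)$, and $|(\Phi,\lambda_i^\dagger\lambda_i)|\lesssim\nu_i\rho_i^2$. Finally, $h_M(\hat\nu)/h_M(\nu)=1+O(\eta)$. Hence $|\mathbb E\hat\chi-\chi^{(i)}|\lesssim\eta\nu_i\rho_i$.

*Variance.* The outcomes commute, so we may let $m_i$ act on $\Psi$ first. Since $t_i\sqrt{\nu_i}\lesssim1$, equation (7) and Lemma 3 give
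$$\mathbb E\big|(m_i-\hat f_i+\tfrac k2)\overline{M(z)}\big|^2\lesssim h_M(\nu)(1+\nu_i\rho_i)^2.$$
There are $O(n)$ monomials, so $\mathbb E|\hat\chi-\mathbb E\hat\chi|^2\lesssim(n/N)(1+\nu_i\rho_i)^2$.

Combine the rows in the Euclidean norm with weights $\omega(\hat\nu_i)/\hat\nu_i\asymp w_i/\nu_i$. Repeat $O(\log\frac1\delta)$ times and keep the estimate whose median distance to the others is least. By Chebyshev's and Hoeffding's inequalities, with probability $1-\delta$ its distance from the mean is at most a constant times the root mean square deviation. Lemma 10 and (4) complete the proof. ∎

**Proof of Theorems 1 and 2.** Run Propositions 7, 9 and 11. They use $O(n^2)$ copies with reuse, or $O(n^2+n\log\log E)$ copies without it. Let $w^W_i=\max(1,\nu_i/W)$. A $W_0$-good estimate satisfies
$$\mathrm{err}_{w^W}(T)\le4\eta\tag9$$
for some known power of two $W=\mathrm{poly}(n)$.

We first halve $W$ until it equals $1$. Suppose (9) holds at $2W$, so that $\mathrm{err}_{w^W}(T)\le8\eta$. Apply Lemma 12 with
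$$\mathcal I=\{i:\hat\nu_i\ge W\},\qquad N=C_\eta(n+n^2/W^2),\qquad\delta=10^{-3}/W.$$
On $\mathcal I$ we have $w_i^W/\nu_i\le2/W$, so the new rows contribute at most $2\eta$. Take the other rows from $T^0$. They have $w_i^W\le2$ and also contribute at most $2\eta$. Thus (9) holds at $W$. These steps use $O(n\log^22n+n^2)=O(n^2)$ copies in total.

Now let $w_i=\max(1,\nu_i)\le2\nu_i$ and update all rows. By Lemma 12, $N=Cn^2/\varepsilon'^2$ reduces $\mathrm{err}_w(T)$ from $2\varepsilon'$ to $\varepsilon'$. Continue until the error bound first reaches a value $\varepsilon_0\le c\varepsilon$, taking $\delta=10^{-3}\varepsilon_0/\varepsilon'$ in each step. The number of copies is $O(n^2\varepsilon^{-2}\sum_{k\ge0}(k+1)4^{-k})=O(n^2/\varepsilon^2)$.

Apply Lemma 8 once more. Then $\sum_i\nu_i^2\rho_i^2\lesssim\varepsilon_0^2$, so rounding each $\hat f_i$ to the nearest integer gives $\boldsymbol g=\boldsymbol f$ in our labeling of the modes. Output $\boldsymbol g$ and the Gaussian unitary $\mathcal V$ that carries the original modes to the modes $a_j$ of the final frame.

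Since $F\boldsymbol r=e^X\boldsymbol r_*$, we have $a_j=e^{i\mathcal H}b_je^{-i\mathcal H}$, where $\mathcal H$ is the Hamiltonian of degree at most two in $b,b^\dagger$ that generates $X$. So $\mathcal V|\boldsymbol g\rangle=e^{i\mathcal H}\psi$ up to a phase. The monomials of $\mathcal H$ other than the $b_j^\dagger b_j$ send $\psi$ to mutually orthogonal vectors. Hence
$$\operatorname{Var}_\psi\mathcal H\lesssim\sum_{i\ge1,\,j\ge0}\nu_i\nu_j\|X_{ij}\|_F^2=\sum_i\nu_i^2\|Y_i\|_F^2\lesssim\varepsilon_0^2.$$
As $\|e^{i(\mathcal H-\langle\mathcal H\rangle)}\psi-\psi\|^2\le\operatorname{Var}_\psi\mathcal H$, inequality (1) follows for small $c$.

The failure probabilities sum to less than $0.1$. There are $O(\log2n+\log\frac1\varepsilon+\log\log E)$ rounds, and each takes time $\mathrm{poly}(n,1/\varepsilon,\log E)$. ∎

## Broad impact

For BosonSampling states, neither the number of photons nor the amount of squeezing affects the number of copies needed, and both affect the running time only through their bit length. Setting $\boldsymbol f=0$ also gives a polynomial-time learner for pure Gaussian states at the optimal energy-independent rate.

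Lemma 6 may be useful for other bosonic learning problems. Whenever an adaptive learner gains a power of its current error in each round, with summable failure probabilities, it can try to spend part of that gain on rounding so that the rounds share their copies.

Our proofs use the exact eigenvalue relation (6). They do not cover photon loss or imperfect detectors, and extending them to those settings is a natural next step.

## References

[1] J. T. Iosue, Y.-X. Wang, I. Datta, S. Ghosh, C. Oh, B. Fefferman, and A. V. Gorshkov, "The learnability of BosonSampling states". Full version, to which the numbering refers: "Higher moment theory and learnability of bosonic states", arXiv:2510.01610.

[2] S. Aaronson and S. Grewal, "Efficient tomography of non-interacting-fermion states", TQC (2023), arXiv:2102.10458.

[3] Senrui Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter, and F. Witteveen, "Optimal tomography of bosonic and fermionic Gaussian states", arXiv:2607.11847.

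[4] Sitan Chen, W. Gong, Q. Ye, and Z. Zhang, "The log log jam in Gaussian state tomography", arXiv:2607.12983.

[5] X. Zhao, P. Liao, F. A. Mele, U. Chabaud, and Q. Zhuang, "Complexity of quantum tomography from genuine non-Gaussian entanglement", arXiv:2411.01609.

[6] L. Bittel, F. A. Mele, J. Eisert, and A. A. Mele, "Energy-independent tomography of Gaussian states", arXiv:2508.14979.

[7] Senrui Chen, F. A. Mele, M. Fanizza, A. Li, Z. Mann, H.-Y. Huang, Y. Chen, and J. Preskill, "What resources are needed for optimal learning of bosonic Gaussian states?", arXiv:2603.18136.

[8] R. Rubin, "Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements", arXiv:2611.13428.

[9] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning", COLT (2017).

[10] A. Auddy and M. Yuan, "Large dimensional independent component analysis: statistical optimality and computational tractability", arXiv:2303.18156.

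[11] D. N. Godard, "Self-recovering equalization and carrier tracking in two-dimensional data communication systems", IEEE Trans. Commun. **28**, 1867–1875 (1980).

[12] A. Winter, "Coding theorem and strong converse for quantum channels", IEEE Trans. Inf. Theory **45**, 2481–2485 (1999).

[13] A. Ta-Shma, "Inverting well conditioned matrices in quantum logspace", STOC (2013).

[14] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning", STOC (2022).

[15] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[16] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Sharp bounds on the rate of convergence of the empirical covariance matrix", C. R. Math. **349**, 195–200 (2011), arXiv:1012.0294.
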